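\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\TM}{\mathsf{M}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rej}{rej}

\begin{document}

\title{Privacy in Bidirectional Relay Networks with Noiseless Uplinks:
Single-Letter for One Round, Uncomputable for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
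In \textit{bidirectional relaying} two nodes exchange messages through a relay, which may add a confidential message for one node that the other must not learn. Wyrembelski and Boche solved the broadcast phase of this problem. We study the whole network, with private noiseless uplinks and a discrete memoryless downlink. For one round of communication we derive a single-letter secrecy capacity region, without assuming decode-and-forward. For any larger number of rounds we show that the region is \textit{uncomputable}. Given a network with rational parameters, whose finite alphabets are part of the input, no algorithm can tell an achievable rate triple from one that lies at least one bit outside the region. The same holds for the one-round capacity-equivocation region against an outside eavesdropper who overhears both phases, even if all legitimate links are noiseless. Both results rest on the undecidability of subgroup tests.
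\end{abstract}

% =====================================================================
\section{Introduction}

A relay that serves two nodes in both directions at once can merge their messages into one transmission, because each node already knows one of them. The optimal broadcast strategy of this kind is known \cite{Oechtering,Kim}. If the relay also carries confidential traffic, each node is at the same time a partner in the protocol and a possible eavesdropper.

Secrecy over noisy channels goes back to Wyner \cite{Wyner} and to Csisz\'ar and K\"orner \cite{CK}. Shared keys are treated in \cite{KangLiu}, secure feedback from the intended receiver in \cite{AhlswedeCai,Ardestanizadeh}, and generalized feedback in \cite{Bassi}. These works on feedback obtain bounds that meet in special cases. Wyrembelski and Boche \cite{WB} found the capacity-equivocation region of the \textit{bidirectional broadcast channel (BBC) with confidential messages}, which models a single broadcast phase. They also pointed to eavesdroppers outside the network as a separate problem.

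We ask how much privacy the network as a whole can provide. The uplinks offer two resources that a single broadcast phase does not show. The intended node can send a key. Moreover, the non-intended node is an insider who follows the protocol, so in a second round it can tell the relay what it has heard. We show that the first resource leaves the problem single-letter, whereas the second makes it uncomputable. We also show that the least leakage to an outsider who overhears both phases is uncomputable, already for noiseless links at full rate, where the only thing left to design is the network code.

The idea is as follows. Suppose that random parity checks of two uniform bit strings are observed. The entropy of the observations drops if one string is a rearrangement of the other, and the size of the drop depends on the rearrangement. We design the checks so that the best rearrangement solves an undecidable problem about finite permutations \cite{BCLV,BCV}. With two rounds, one string is channel noise that the insider helps the relay to learn, and the other is the randomization that secrecy demands.

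Undecidability is known for network coding \cite{Li} and for large Gaussian networks \cite{Wydaeghe}; the latter paper also surveys recent results on discrete relay and interference channels. There, reliable communication itself is the obstacle. In our networks the exchange of messages alone has an elementary capacity region. The work closest in technique is Xiao's proof that quantum capacity is uncomputable \cite{Xiao}. It starts from the same undecidable problem, and it recovers permutations from derivatives of sampled entropies and the fourth-order term of the binary entropy. Lemma~\ref{lem:rigid} below is an argument of that type. Xiao's construction needs noncommuting outputs, while ours is classical. That uncoded transmission can improve equivocation was observed in \cite{VPS}.\footnote{\textit{Notation:} Logarithms are binary, $h_2$ is the binary entropy, $[x]^+=\max\{x,0\}$, and $[n]=\{1,\dots,n\}$. Bit strings are added over $\F$. Distances between rate tuples refer to the maximum norm.}

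% =====================================================================
\section{Bidirectional Relay Network with Confidential Messages}

A \textit{network} $(W,C_1,C_2)$ consists of a discrete memoryless broadcast channel $W(y_1,y_2|x)$ from the relay to nodes 1 and 2 and of two noiseless uplinks. The uplink of node $i$ carries $C_i$ bits per use of $W$ and is heard only by the relay. The network is \textit{rational} if $W$, $C_1$, and $C_2$ are.

Node $i$ has a message $M_i$ for the other node and finite private randomness $\Omega_i$. The relay has a confidential message $M_c$ for node 1. All these variables are independent, and the messages are uniform. As in \cite{WB}, $R_i$ is the rate \textit{to} node $i$, so $M_2$ has rate $R_1$ and $M_1$ has rate $R_2$.

\begin{definition}
An \textit{$r$-round code} of length $n$ divides $n$ uses of $W$ into at most $r$ blocks of fixed lengths. Before each block, node $i$ sends the relay a string of fixed length that depends on $M_i$, $\Omega_i$, and its past outputs. It sends at most $nC_i$ bits in total. The relay chooses the block stochastically from $M_c$, the strings received so far, and its past inputs. In the end node 1 estimates $(M_c,M_2)$ from $(Y_1^n,M_1,\Omega_1)$, and node 2 estimates $M_1$ from $(Y_2^n,M_2,\Omega_2)$.
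\end{definition}

\begin{definition}
\label{def:ach}
A triple $(R_c,R_1,R_2)\in\mathbb{R}_+^3$ is \textit{achievable} in $r$ rounds if for every $\delta>0$ and all large $n$ there is an $r$-round code with rates at least $R_c-\delta$, $R_1-\delta$, $R_2-\delta$, error probability at most $\delta$, and
\[
 I(M_c;Y_2^n,M_2,\Omega_2)\leq n\delta .
\]
These triples form the \textit{secrecy capacity region} $\sC_r$. For $\sC_\infty$ the number of rounds is unrestricted.
\end{definition}

For the broadcast phase alone, where the relay knows $M_1$ and $M_2$ and the equivocation rate $R_e$ bounds $\frac1nH(M_c|Y_2^n,M_2)$ from below, the following is known.

\begin{theorem}[\cite{WB}]
\label{thm:WB}
The capacity-equivocation region of the BBC with confidential messages consists of all $(R_c,R_e,R_1,R_2)\in\mathbb{R}_+^4$ with $R_e\leq R_c$,
$R_e\leq I(V;Y_1|U)-I(V;Y_2|U)$, and
\begin{equation}
\label{eq:WB}
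\begin{aligned}
 R_i&\leq I(U;Y_i), && i=1,2,\\
 R_c+R_i&\leq I(V;Y_1|U)+I(U;Y_i), && i=1,2,
\end{aligned}
\end{equation}
for some $U\to V\to X\to Y_1Y_2$, where $U$ takes at most $|\sX|+3$ and $V$ at most $|\sX|^2+4|\sX|+3$ values.
\end{theorem}

With one round, it is optimal to decode and forward and to spend the spare uplink of node 1 on a one-time pad.

\begin{theorem}
\label{thm:one}
The region $\sC_1$ consists of all $(R_c,R_1,R_2)\in\mathbb{R}_+^3$ that satisfy $R_1\leq C_2$, $R_2\leq C_1$, (\ref{eq:WB}), and
\begin{equation}
\label{eq:one}
 R_c\leq\big[I(V;Y_1|U)-I(V;Y_2|U)\big]^++C_1-R_2
\end{equation}
for random variables as in Theorem~\ref{thm:WB}.
\end{theorem}

Our main result concerns what happens once a second round is allowed.

\begin{theorem}
\label{thm:main}
There is an algorithm that maps every Turing machine $\TM$ to a rational network with $C_1=0$ and a rational triple $R^*$ with the following properties.

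\textit{i)} If $\TM$ halts, then $R^*\in\sC_2$, and $R^*$ is achieved with exactly zero leakage.

\textit{ii)} If $\TM$ does not halt, then $R^*$ has distance at least $1$ from $\sC_\infty$.

Hence, for each $r\in\{2,3,\dots,\infty\}$, no algorithm approximates $\sC_r$ within distance $1/3$ for all rational networks.
\end{theorem}

\begin{remark}
For $R_c=0$ the cut-set bounds $R_1\leq\min\{I(X;Y_1),C_2\}$ and $R_2\leq\min\{I(X;Y_2),C_1\}$ hold for any number of rounds, and Theorem~\ref{thm:one} achieves them with $U=X$. So both the confidential message and the second round are needed for Theorem~\ref{thm:main}.
\end{remark}

By a \textit{finite-letter formula} we mean a union of regions given by finitely many non-strict rational linear inequalities in rates and entropies. The union runs over joint distributions of auxiliary variables and a finite block of channel inputs. The inequalities, the block length, and the alphabet sizes must be computable from the network.

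\begin{corollary}
\label{cor:formula}
For $r\geq2$, no finite-letter formula describes $\sC_r$ for all rational networks.
\end{corollary}
\begin{IEEEproof}
The distributions form a compact set on which entropies have a known modulus of continuity. A search over finer and finer grids would therefore certify $R^*\notin\sC_r$ whenever this is true. This would enumerate the non-halting machines.
\end{IEEEproof}

Finally, consider an \textit{outside eavesdropper}. There is one round and no confidential message. The nodes send $X_1^n,X_2^n\in(\F^d)^n$ to the relay, which sends $X^n\in(\F^d)^n$ to both nodes. All three links are noiseless, and all encoders may be stochastic. The eavesdropper observes the links through three independent discrete memoryless channels. A triple $(R_e,R_1,R_2)$ is achievable if the rate and error conditions of Definition~\ref{def:ach} can be met while the entropy of $(M_1,M_2)$, given these observations, is at least $n(R_e-\delta)$.

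\begin{theorem}
\label{thm:out}
There is an algorithm that maps every Turing machine $\TM$ to an integer $d$, three rational eavesdropper channels, and a rational $R_e$ with the following property. The triple $(R_e,d,d)$ is achievable if $\TM$ halts, and otherwise it has distance at least $1$ from every achievable triple.
\end{theorem}

% =====================================================================
\section{Channel Design}

Theorems~\ref{thm:main} and \ref{thm:out} use the same building block.

\begin{definition}
A \textit{sampler} consists of linear forms $c_1,\dots,c_m$ on $\F^d\times\F^d$, called \textit{checks}, and rational probabilities $p_1,\dots,p_m\leq1/2$. Each check depends only on the first argument (a left check) or only on the second (a right check). On input $(a,b)$ the sampler draws independent bits $G_j$ with $\prob\{G_j=1\}=p_j$. It outputs the \textit{pattern} $G=(G_j)_j$ and the \textit{samples} $Z=(G_jc_j(a,b))_j\in\F^m$. It acts independently on successive letters.
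\end{definition}

\begin{lemma}
\label{lem:core}
There is an algorithm that maps every Turing machine $\TM$ to a sampler and rationals $\theta,\gamma\in(0,1)$ such that the following holds.

\textit{i)} If $\TM$ halts, there are $n$ and a permutation $\sigma$ of the $nd$ bit positions such that a uniform $A^n$ and $B^n=\sigma(A^n)$ give $H(Z^n|G^n)\leq n\theta$.

\textit{ii)} If $\TM$ does not halt, then for every $n$ and every joint distribution of $(A^n,B^n)$,
\[
 H(Z^n|G^n)+\tfrac1{16}\big(2nd-H(A^n)-H(B^n)\big)\geq n(\theta+\gamma).
\]
\end{lemma}

This section proves Lemma~\ref{lem:core}. We use one standard fact throughout. Reveal the members of a finite family of random variables independently, with a common probability $p$ on some subfamily. Then the entropy of the revealed values, given their positions, is \textit{concave} in $p$, since its second derivative is minus a sum of conditional mutual informations. In particular, revealing every member with probability at least $1/2$ reveals at least half of the entropy.

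\subsection{Subgroup Tests}

A \textit{test} consists of finitely many generators, a finite set $\sK$ of words in the generators and their inverses, and a function $f:2^{\sK}\to[0,1]\cap\mathbb{Q}$. An \textit{action} $\pi$ assigns to each generator a permutation of a common nonempty finite set. It extends to words by $\pi_{vw}=\pi_v\pi_w$. Let $\rej(\pi)$ be the average of $f(\{w\in\sK:\pi_wy=y\})$ over the points $y$.

\begin{theorem}[{\cite[Thms.~7.3, 7.4]{BCLV}, \cite{BCV}; cf.\ \cite[Prop.~2]{Xiao}}]
\label{thm:test}
There is an algorithm that maps every Turing machine $\TM$ to a test and a rational $g\in(0,1]$ with the following property. If $\TM$ halts, some action has $\rej(\pi)=0$. Otherwise every action has $\rej(\pi)\geq g$.
\end{theorem}

Fix this test. From now on, constants in $O(\cdot)$ are computable from the test, and those in $O_\eta(\cdot)$ from the test and a parameter $\eta$. They never depend on $n$ or on the input distribution.

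Our sampler can only reward points for being fixed, so we certify moved points by colors. Add generators $z$ and $x_w$, $w\in\sK$. A \textit{case} $e$ assigns a pair $(j_w,k_w)\in\{0,1,2\}^2$ to each $w\in\sK$. Put $\sK_e=\{w:j_w=k_w\}$, $v_e=1-f(\sK_e)$, and
\[
 \sW_e=\sK_e\cup\{z^{-j_w}x_w,\ w^{-1}z^{-k_w}x_ww:\ w\in\sK\}.
\]
Let $\sW$ be a finite prefix-closed set of words that contains the empty word $\varnothing$, all generators and their inverses, and all sets $\sW_e$.

For block length $n$ put $\sN=[n]\times\Z_3$, $N=3n$, and $\tau(i,j)=(i,j+1)$. A \textit{relation} $(w,v,s,t)$ stands for the equation $\pi_w=\pi_v\tau^t\pi_s$ between permutations of $\sN$. We use the following relations:
\begin{itemize}
\item $(vs,v,s,0)$ for each word $vs\in\sW$ with last letter $s$;
\item $(\varnothing,s^{-1},s,0)$ for each generator $s$;
\item $(z,\varnothing,\varnothing,1)$.
\end{itemize}
If $\pi_\varnothing$ is the identity, they say that $(\pi_w)_{w\in\sW}$ comes from an action with $\pi_z=\tau$.

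\subsection{The Sampler}

Let $\sU=\sW\times[k_0]$ with $k_0$ large enough for the choices below. We call its elements \textit{kinds}, and we call $\{w\}\times[k_0]$ the \textit{track} of $w$. Give the kinds distinct positive integers $\alpha_u$. Put $d=3|\sU|$ and write an input block as $A=(A_u(y))$, $B=(B_u(y))$ with $u\in\sU$ and $y\in\sN$. The points $(i,j)$ belong to letter $i$.

The checks come in \textit{layers}. A layer has one check for each $y\in\sN$, a common sampling probability, and an \textit{order}. The probabilities involve small rationals $\eta$ and $\rho$, which will be chosen in this order.

\begin{itemize}
\item For each kind $u$ there are two \textit{pins} $A_u(y)$ and $B_u(y)$, of probability $\alpha_u\rho$ and order 1.

\item For consecutive kinds $u,u'$ of a track there are two \textit{links} $A_u(y)+A_{u'}(y)$ and $B_u(y)+B_{u'}(y)$. They form a \textit{tie}. All links have probability $\rho^2$ and order 2.

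\item For each relation $(w,v,s,t)$ choose kinds $u_1,u_2,u_3,u_4$ on the tracks of $s,\varnothing,v,w$, respectively. The four links
\begin{align*}
 &B_{u_1}(y)+B_{u_2}(y), && A_{u_2}(y)+A_{u_3}(\tau^ty),\\
 &B_{u_3}(y)+B_{u_4}(y), && A_{u_4}(y)+A_{u_1}(y)
\end{align*}
form a \textit{square}.

\item For each case $e$ choose a set $\sU_e$ of at least five kinds that lies on the tracks of $\sW_e\cup\{\varnothing\}$ and meets each of them. The two \textit{probes} $\sum_{u\in\sU_e}A_u(y)$ and $\sum_{u\in\sU_e}B_u(y)$ have probabilities $\rho^4$ and $\eta v_e\rho^4$, and order 4.
\end{itemize}
All chosen kinds are different and have a second coordinate divisible by five. Every check stays inside one letter, so this defines a sampler. The order of a set of layers or checks is the sum of their orders. Ties, squares, and the probe pairs of the cases are called \textit{gadgets}.

Let $\sigma=(\sigma_u)_{u\in\sU}$ be permutations of $\sN$. For a tie or probe pair $S$, let $\fix_S$ be the fraction of $y$ for which $\sigma_uy$ is the same for all kinds $u$ of $S$. For a square, let it be the fraction of fixed points of $\sigma_{u_4}^{-1}\sigma_{u_3}\tau^t\sigma_{u_2}^{-1}\sigma_{u_1}$. Write $\fix_e$ for the probe pair of $e$, and put
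\[
 \zeta(\sigma)=\!\!\sum_{S\text{ tie or square}}\!\!(1-\fix_S),\qquad
 \val(\sigma)=\sum_ev_e\fix_e .
\]

\begin{lemma}
\label{lem:val}
If $\TM$ halts, some $n$ and $\sigma$ have $\zeta(\sigma)=0$ and $\val(\sigma)=1$. Otherwise $\val(\sigma)\leq1-g+O(\zeta(\sigma))$ for all $n$ and $\sigma$.
\end{lemma}
\begin{IEEEproof}
Consider an action $\pi$ on $\sN$ with $\pi_z=\tau$. Say that $e$ holds at $y$ if all words of $\sW_e$ fix $y$. In that event $\pi_{x_w}y=\tau^{j_w}y$ and $\pi_{x_w}\pi_wy=\tau^{k_w}\pi_wy$. These exponents are unique, so at most one case holds at $y$. If $e$ holds, then $\sK_e$ is exactly the set of words of $\sK$ that fix $y$. Therefore $\sigma_{(w,k)}=\pi_w$ satisfies $\zeta(\sigma)=0$ and $\val(\sigma)\leq1-\rej(\pi)$, with equality if some case holds at every point.

If $\TM$ halts, take an action on $[n]$ with $\rej(\pi)=0$ and let it act on the first coordinate of $\sN$. Every cycle is 3-colorable, so there are maps $\chi_w:[n]\to\Z_3$ with $\chi_w(\pi_wi)\neq\chi_w(i)$ whenever $\pi_wi\neq i$. Put $\pi_z=\tau$ and $\pi_{x_w}(i,j)=(i,j+\chi_w(i))$. Then some case holds at every point.

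Now suppose that $\TM$ does not halt. Given $\sigma$, put $\pi'_w=\sigma_{(\varnothing,1)}^{-1}\sigma_{(w,1)}$. The normalized Hamming distance of permutations is invariant under left and right multiplication. By the ties, $\sigma_{(w,k)}$ is within $O(\zeta)$ of $\sigma_{(w,1)}$. By the squares, $\pi'$ satisfies every relation up to $O(\zeta)$. Let $\pi$ be the action with $\pi_z=\tau$ and $\pi_s=\pi'_s$ for the other generators. Induction on the length of $w\in\sW$ shows that $\pi'_w$ is within $O(\zeta)$ of $\pi_w$. Hence $\val(\sigma)\leq1-\rej(\pi)+O(\zeta)$.
\end{IEEEproof}

\subsection{Permuted Inputs}

For a vector $q=(q_\ell)$ of layer probabilities, let $h(q)=H(Z^n|G^n)/N$. The \textit{form} of a layer is the indicator vector of its kinds in $\F^{\sU}$. Let $\rk(q)$ be the expected rank of the forms in a random set that contains each layer $\ell$ independently with probability $q_\ell$. This is an explicit polynomial that is affine in each $q_\ell$. Hence
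\[
 \Gamma(q)=h(q)-\rk(q)
\]
is concave in each $q_\ell$. We write $p$ for the probabilities of the sampler and $1_S$ for the indicator of a set $S$ of layers.

\begin{lemma}
\label{lem:perm}
Let $A$ be uniform and $B_u(\sigma_uy)=A_u(y)$ for all $u$ and $y$.

\textit{i)} Every gadget $S$ has $\Gamma(\eta1_S)=\eta^{|S|}(1-\fix_S+O(\eta))$.

\textit{ii)} If $\zeta(\sigma)=0$, then $\Gamma(p)=\eta\rho^8\big(\sum_ev_e-\val(\sigma)\big)+O(\rho^9)$.
\end{lemma}
\begin{IEEEproof}
Every check is now a sum of bits of $A$, and $Nh(q)$ is the expected rank of the sampled checks. M\"obius inversion over the sets $F$ of checks gives
\[
 Nh(q)=\sum_F\beta(F)\prod_{c\in F}q_c,
\]
where $\beta(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\operatorname{rank}F'$. The same expansion for a \textit{reference system} of $N$ disjoint copies of the forms gives $N\rk(q)$.

Singletons have $\beta=1$. Let $|F|\geq2$. Then $\beta(F)=0$ if $F$ is disconnected (with respect to shared bits) or if some bit occurs in exactly one check of $F$, because the rank then splits into two parts. If $F$ is a minimal dependent set, then $\beta(F)=-1$. Each check meets $O(1)$ others, so there are $N\cdot O(1)^k$ connected sets of size $k$, and these have $|\beta|\leq k2^k$. Thus the sets of size above $|S|$ contribute $O(\eta^{|S|+1})N$ in i), and the sets of order above 8 contribute $O(\rho^9)N$ in ii).

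In i), the remaining sets with $|F|\geq2$ and $\beta(F)\neq0$ are pairs of equal checks or, for a square, cycles of length four. There are $N\fix_S$ of them, compared with $N$ in the reference system. This proves i).

In ii), let $F$ be connected, of order at most 8, and not a singleton. Suppose that $F$ contains a probe. Pins and links of total order at most 4 cover at most four bits. So $\beta(F)\neq0$ only if $F$ is a pair of equal probes, and these pairs give the stated term.

Otherwise let $S$ be the set of layers that occur in $F$, and regard its links as edges between kinds. There are at most four links, and chosen kinds on one track are at least five steps apart. So every cycle in this graph is a tie or a square. The checks of these links form an $N$-fold cover of the graph, and $\zeta(\sigma)=0$ says that all lifts of its cycles are closed. Hence the checks of $S$ form $N$ disjoint copies of $S$. Such sets $F$ therefore contribute the same as in the reference system.
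\end{IEEEproof}

\subsection{Rigidity}

The next lemma shows that the pins force a permutation. The permutation may be random, so we first condition on a few revealed bits, a device used in \cite{Montanari}. The constants in this lemma are absolute and effective.

\begin{lemma}
\label{lem:rigid}
Let $0<3\kappa\leq\eta\leq1/2$, and let $A,B\in\F^N$ each have entropy at least $(1-\kappa^4)N$. Suppose that revealing each of their bits with probability $\eta$ gives entropy at most $(2\eta-\eta^2+\kappa^4)N$. Then one can reveal at most $4\kappa N$ bits on average, at positions independent of $(A,B)$, so that the record $Q$ determines a permutation $\sigma$ and a string $c$ with
\[
 \E\big|\{i:B_{\sigma i}\neq A_i+c_i\}\big|=O(\kappa^{1/48})N .
\]
\end{lemma}
\begin{IEEEproof}
Reveal the bits of $A$ with probability $x$ and those of $B$ with probability $y$. Consider the normalized entropy minus $(x+y-xy-\kappa^4)$. This function is separately concave and nonnegative at the corners of $[0,1]^2$, hence everywhere. At $(\eta,\eta)$ it is at most $2\kappa^4$. By concavity it is at most $8\kappa^4$ on $[0,\eta]^2$.

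Give each bit an independent exponential clock of rate one. Let $Q_{s,t}$ record the positions and values of the bits of $A$ that ring by time $s$ and of the bits of $B$ that ring by time $t$. The normalized entropy of these values is
\[
 F(s,t)=1-e^{-s-t}+O(\kappa^4),\qquad s,t\in[0,3\kappa].
\]
Differentiation gives
\begin{align*}
 NF_s&=\textstyle\sum_iH(A_i|Q_{s,t}),\\
 -NF_{ss}&=\textstyle\sum_{i,i'}I(A_i;A_{i'}|Q_{s,t}),\\
 -NF_{st}&=\textstyle\sum_{i,j}I(A_i;B_j|Q_{s,t}).
\end{align*}
Since $F$ is concave in $s$, difference quotients of step $\kappa^2$ show that $F_s=e^{-s-t}+O(\kappa^2)$ on $[\kappa,2\kappa]^2$. The averages of $F_s$, $-F_{ss}$, and $-F_{st}$ over this square are therefore all $1+O(\kappa)$. The same holds with $s$ and $t$ exchanged.

Let $Q=Q_{s,t}$ with $(s,t)$ uniform on the square. Given the value of $Q$, consider the signs $(-1)^{A_i}$ and $(-1)^{B_j}$. Let $a_i,b_j$ be their means, $\Sigma^A,\Sigma^B$ their covariance matrices, $K$ their cross-covariance matrix, and $I_{ij}$ the mutual information of $A_i$ and $B_j$. The averages above and Pinsker's inequality give
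\begin{gather}
 \E\sum_{i,j}I_{ij}\geq(1-O(\kappa))N, \label{eq:cross}\\
 \E\sum_ia_i^2+\E\sum_{i\neq i'}(\Sigma^A_{ii'})^2=O(\kappa)N, \label{eq:within}
\end{gather}
and (\ref{eq:within}) also holds for $B$. Write the covariances as Gram matrices and apply the Cauchy--Schwarz inequality to the trace. For index sets $\mathcal I,\mathcal J$ this gives
\begin{equation}
\label{eq:gram}
 \sum_{i\in\mathcal I,j\in\mathcal J}K_{ij}^2\leq
 \|\Sigma^A_{\mathcal{II}}\|_{\rm F}\,\|\Sigma^B_{\mathcal{JJ}}\|_{\rm F}
\end{equation}
in the Frobenius norm. In particular $\E\sum K_{ij}^2\leq(1+O(\kappa))N$.

Put $\lambda=\kappa^{1/12}$, which we may assume to be small. Call a bit \textit{frozen} if its conditional entropy is at most $\lambda$, and \textit{fair} if its mean has modulus at most $\lambda$. We split the sum in (\ref{eq:cross}) into three parts.

\textit{Pairs with a frozen bit.} Fix $t$ and $j$. As $s$ grows, the entropy of $B_j$ given the value of $Q_{s,t}$ is a supermartingale with drift $-\sum_iI_{ij}$. After $B_j$ first freezes, the expected integral of $\sum_iI_{ij}$ is therefore at most $\lambda$. By Doob's inequality, the expected number of $j$ that freeze by time $2\kappa$ is at most $N(1-F_t(2\kappa,t))/(1-\lambda)=O(\kappa)N$. We divide by the interval length $\kappa$ and argue in the same way for $A$. So these pairs contribute $O(\lambda)N$.

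\textit{Other pairs with an unfair bit.} Since $h_2(x)\leq2\sqrt{x(1-x)}$, both variances are at least $\lambda^2$. Bounding mutual information by $\chi^2$ gives $I_{ij}\leq2K_{ij}^2/\lambda^4$. By (\ref{eq:within}) there are $O(\kappa/\lambda^2)N$ unfair bits on average. By (\ref{eq:within}) and (\ref{eq:gram}) these pairs contribute $O(\sqrt\kappa/\lambda^5)N=O(\lambda)N$.

\textit{Fair pairs.} The function $\psi(x)=((1+x)\ln(1+x)-x)/(x^2\ln2)$ is bounded and $\frac12$-H\"older on $[-1,2]$. With $w_{xy}=(1+xa_i)(1+yb_j)$,
\begin{align*}
 I_{ij}&=\frac{K_{ij}^2}4\sum_{x,y=\pm1}\frac{\psi(xyK_{ij}/w_{xy})}{w_{xy}}\\
 &=\varphi(K_{ij})+O(\sqrt\lambda)K_{ij}^2,
\end{align*}
where $\varphi(x)=1-h_2(\frac{1-x}2)$. The power series of $\varphi$ in $x^2$ has nonnegative coefficients with sum one, and the first is $1/(2\ln2)<3/4$. Hence $\varphi(x)\leq x^2-x^2(1-x^2)/4$.

Inserting the three parts into (\ref{eq:cross}), we obtain $\E\sum K_{ij}^2\geq(1-O(\sqrt\lambda))N$ and $\E\sum K_{ij}^2(1-K_{ij}^2)=O(\sqrt\lambda)N$. Join $i$ and $j$ by an edge if $K_{ij}^2\geq1-\lambda^{1/4}$. Then there are at least $(1-O(\lambda^{1/4}))N$ edges on average.

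Call two bits \textit{partners} if they have a common neighbor. Partners have covariance at least $1/2$ in modulus, so by (\ref{eq:within}) there are $O(\kappa)N$ pairs of them on average. Charge each non-isolated edge to an endpoint of smaller or equal degree. A charged bit of degree $k$ has at least $k/2$ partners. So only $O(\kappa)N$ edges are non-isolated on average.

Extend the isolated edges to a permutation $\sigma$. On an edge we have $a_i^2,b_j^2\leq\lambda^{1/4}$, so the product of the two signs has mean at least $1-2\lambda^{1/4}$ in modulus. Choosing $c_i$ according to the sign of this mean proves the lemma.
\end{IEEEproof}

\subsection{Arbitrary Inputs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:core}]
Put $v=\sum_ev_e$ and
\[
 \theta=3\rk(p)+3\eta\rho^8(v-1+g/4),\qquad\gamma=3\eta\rho^8g/4 .
\]
We take $\eta$ small and then $\rho$ small in terms of $\eta$. All constants below are computable, so both choices are effective. Part i) follows from Lemmas~\ref{lem:val} and \ref{lem:perm}. For part ii), fix a distribution of $(A,B)$ and put
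\begin{gather*}
 D=\frac{2nd-H(A)-H(B)}N,\qquad\mu_{uu'}=\frac{I(A_u;B_{u'})}N,\\
 \Delta=D+\sum_u(1-\mu_{uu}).
\end{gather*}
Let $P$ be the law of a random set of layers that contains each $\ell$ independently with probability $p_\ell/\eta$. Separate concavity gives
\begin{equation}
\label{eq:mix}
 \Gamma(p)\geq\sum_SP(S)\,\Gamma(\eta1_S),
\end{equation}
where $P(S)=(1-O_\eta(\rho))\prod_{\ell\in S}(p_\ell/\eta)$. In the same way, $\Gamma(\eta1_S)$ is at least the average of $\Gamma(1_{S'})$ over the subsets $S'$ that keep each layer of $S$ with probability $\eta$.

\textit{Step 1: Sets of order at most 8.} Choose a basis among the forms of such a set $S$. It can be ordered so that every layer contains a kind that no earlier one does. Indeed, regard pins as edges to an extra root vertex. Then independent pins and links form a forest, which we grow outwards, starting at the root. A probe in the basis has a kind of its own and is put last.

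Given all $A_{u'},B_{u'}$ with $u'\neq u$, a left layer containing $u$ determines $A_u$. So its conditional entropy is at least
\[
 N-DN-\sum_{u'}H(B_{u'}|A_{u'})\geq(1-\Delta)N .
\]
The same holds for right layers. By the chain rule $\Gamma(1_S)\geq-O(\Delta)$, and hence $\Gamma(\eta1_S)\geq-O(\Delta)$. For a single layer, or for two pins on the same side, we have $\Gamma(\eta1_S)\geq-D$ directly.

\textit{Step 2: Opposite pins.} Let $S_{uu'}$ consist of the pins $A_u$ and $B_{u'}$. Then $\Gamma(1_{S_{uu'}})\geq1_{u=u'}-\mu_{uu'}-D$, and so
\begin{equation}
\label{eq:slack}
 \Gamma(\eta1_{S_{uu'}})=\eta^2(1_{u=u'}-\mu_{uu'})-D+s_{uu'}
\end{equation}
with $s_{uu'}\geq0$. We have $\sum_{u'}I(A_u;B_{u'})\leq I(A_u;B)+DN$. So the row sums of $\mu$ are at most $1+D$, and likewise the column sums. In particular $|1_{u=u'}-\mu_{uu'}|\leq\Delta$. Since $2\alpha_u\alpha_{u'}\leq\alpha_u^2+\alpha_{u'}^2-1_{u\neq u'}$,
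\begin{align*}
 &\sum_{u,u'}\alpha_u\alpha_{u'}(1_{u=u'}-\mu_{uu'})\\
 &\quad\geq\frac12\sum_u\Big(1-\sum_{u'}\mu_{uu'}\Big)
   +\frac12\sum_{u\neq u'}\mu_{uu'}-O(D)\\
 &\quad=\Delta/2-O(D).
\end{align*}

\textit{Step 3: Summation.} In (\ref{eq:mix}), single layers and pairs of pins contribute at least $\rho^2(\Delta/2+\sum_us_{uu})-O_\eta(\rho D+\rho^3\Delta)$. Every other nonempty set has order at least 3. If its order is at most 8, it contributes at least $P(S)[\Gamma(\eta1_S)]^+-O_\eta(\rho^3\Delta)$ by Step~1. The remaining sets have total probability $O_\eta(\rho^9)$. For small $\rho$ we conclude that
\begin{multline}
\label{eq:master}
 \Gamma(p)+\frac D{16}+\eta^2\rho^8\geq\rho^2\Big(\frac\Delta4+\sum_us_{uu}\Big)\\
 +\sum_{S\text{ gadget}}P(S)\,[\Gamma(\eta1_S)]^+ .
\end{multline}

\textit{Step 4: Extraction of permutations.} Suppose that the inequality in ii) fails. Then the left side of (\ref{eq:master}) is less than $\eta\rho^8(v-1+g/2+\eta)$. Hence $\Delta$ and all $s_{uu}$ are $O(\rho^6)$. By (\ref{eq:slack}), Lemma~\ref{lem:rigid} applies to every pair $(A_u,B_u)$ with $\kappa=\rho$. Let $Q$ collect the records, with positions drawn independently of $(A,B)$. Define $\tilde B$ by $\tilde B_u(\sigma_uy)=A_u(y)+c_u(y)$. Then
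\[
 H(B+\tilde B)=O(\rho^{1/50})N,\qquad H(A|Q)\geq nd-O(\rho)N .
\]
Conditioning on $Q$ cannot increase the entropy of the samples. Replacing $B$ by $\tilde B$ changes it by at most $H(B+\tilde B)$. The samples are then an affine function of $A$, so their entropy is at least the expected rank minus $nd-H(A|Q)$. By Lemma~\ref{lem:perm}\,i), every gadget therefore satisfies, for small $\rho$,
\[
 P(S)\,[\Gamma(\eta1_S)]^+\geq\big(1-\E\fix_S-O(\eta)\big)\prod_{\ell\in S}p_\ell .
\]
All terms on the right of (\ref{eq:master}) are nonnegative. For ties and squares the product is at least $\rho^8$, which gives $\E\zeta(\sigma)=O(\eta)$. For the probe pairs it equals $\eta v_e\rho^8$, which gives $\E\val(\sigma)\geq1-g/2-O(\eta)$. For small $\eta$ this contradicts Lemma~\ref{lem:val}.
\end{IEEEproof}

We also need part ii) for strings of random and unequal lengths.

\begin{lemma}
\label{lem:cond}
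Suppose that $\TM$ does not halt. Let $A$ and $B$ be strings of letters from $\F^d$ whose bounded lengths are determined by a random variable $Q$ and have means $n_A$ and $n_B$. Sample the left checks on $A$ and the right checks on $B$, with a pattern $G$ independent of $(A,B,Q)$. Put $D_A=dn_A-H(A|Q)$ and $D_B=dn_B-H(B|Q)$. Then
\begin{multline*}
 H(Z|G,Q)+\tfrac1{16}\big(D_A+D_B+d|n_A-n_B|\big)\\
 \geq(\theta+\gamma)(n_A+n_B)/2 .
\end{multline*}
\end{lemma}
\begin{IEEEproof}
For each value of $Q$, pad the shorter string with zeros and apply Lemma~\ref{lem:core}\,ii). Averaging gives the claim with the expected modulus of the length difference in place of $|n_A-n_B|$. Apply this to the concatenation of $k$ independent copies, divide by $k$, and use the law of large numbers.
\end{IEEEproof}

% =====================================================================
\section{Coding Strategies and Weak Converses}

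\subsection{One Round}

We first prove Theorem~\ref{thm:one}. Write $a_i=I(U;Y_i)$, $b_i=I(V;Y_i|U)$, and $R_k=C_1-R_2$.

For achievability we may assume $b_1\geq b_2$, since otherwise replacing $U$ by $V$ preserves all constraints. The nodes send their messages to the relay, and node 1 adds a uniform key of rate $R_k$. Theorem~\ref{thm:WB} provides broadcast codes with equivocation rate $R_e=\min\{R_c,b_1-b_2\}\geq R_c-R_k$.

Use such a code $k$ times independently, with $k$ large and fixed and $n\to\infty$. The self-information of its confidential message given $(Y_2^n,M_2)$ has variance $O(n^2)$. So its sum over the blocks exceeds $kn(R_e-2\delta)$, except with probability $O(1/(k\delta^2))$. By privacy amplification \cite{BBCM}, a suitable relabeling splits off a part of rate $[R_e-3\delta]^+$ that leaks at most $kn\delta$ bits. The relay places part of $M_c$ there. It encrypts the rest with the key and places it in the remainder, filled up with random bits if necessary.

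For the converse, let $F_1$ be the string sent by node 1. Put $M_0=(M_1,M_2,\Omega_2)$ and $\tilde M=(M_c,F_1)$. We omit terms $o(n)$. Fano's inequality gives $R_1\leq C_2$ and $nR_2\leq I(M_1;F_1)$, so $0\leq H(F_1|M_0)\leq nR_k$. Since node 2 decodes $M_1$, secrecy implies $I(\tilde M;Y_2^n|M_0)\leq nR_k$. Fano's inequality also gives
\begin{gather*}
 nR_2\leq I(M_0;Y_2^n),\qquad nR_c\leq I(\tilde M;Y_1^n|M_0),\\
 n(R_c+R_1)\leq I(M_0,\tilde M;Y_1^n).
\end{gather*}
For a uniform time index $j$, let $U=(j,M_0,Y_1^{j-1},Y_{2,j+1}^n)$ and $V=(U,\tilde M)$. The sum identity of \cite{CK} yields
\begin{align*}
 I(M_0;Y_i^n)&\leq na_i,\\
 I(M_0;Y_i^n)+I(\tilde M;Y_1^n|M_0)&\leq n(a_i+b_1),\\
 I(\tilde M;Y_1^n|M_0)-I(\tilde M;Y_2^n|M_0)&=n(b_1-b_2).
\end{align*}
Hence $R_2\leq a_2$, $R_c+R_i\leq a_i+b_1$, and
\[
 R_c+[R_1-a_1]^+\leq b_1-b_2+R_k .
\]
If $R_1\leq a_1$, we are done. Otherwise let $U'$ equal $V$ with probability $\lambda=(R_1-a_1)/b_1\leq1$ and $U$ otherwise, and include the coin in both auxiliary variables. Then $a_1'=R_1$, $a_2'\geq a_2$, and $b_i'=(1-\lambda)b_i$. We obtain $R_c\leq b_1'$ and $R_c\leq b_1'-b_2'+R_k$, which give (\ref{eq:WB}) and (\ref{eq:one}). The cardinality reduction of \cite{CK} preserves $a_i$ and $b_i$ and shows that the region is closed. This proves Theorem~\ref{thm:one}.

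\subsection{Two-Round Coding Strategy}

We now build the network of Theorem~\ref{thm:main} from the sampler of Lemma~\ref{lem:core}. The input is $X=(T,A,K,P,L)$, with a mode bit $T$, strings $A,K,P\in\F^d$, and $L\in\F^{m+1}$. In each use the channel independently draws uniform $B,B'\in\F^d$, fair bits $J,G_0$, and a pattern $G$. Define $E$, $Z$, and $Y_2$ by the following table.
\begin{center}
\begin{tabular}{c|ccc}
 $T$ & $E$ & $Z$ samples & $Y_2$\\\hline
 $0$ & $(K,A)$ & $(0,B)$ & $(0,K,A,B+P)$\\
 $1$ & $(K,B')$ & $(A,0)$ & $(1,J,A+JK)$
\end{tabular}
\end{center}
Node 1 receives
\[
 Y_1=(E,G_0,G,L'),\qquad L'=L+(G_0T,Z).
\]
Let $C_1=0$, $C_2=2d$, and
\[
 R^*=(R_c^*,d,0),\qquad R_c^*=m+1+(d-\theta)/2 .
\]

\begin{remark}
Mode 0 carries $2d$ public bits, and the traffic $R_1=d$ requires it about half of the time. Mode 1 carries $d$ bits, which are secret only if the mask $A$ is random. Both this mask and the noise $B$ interfere slightly with $L$. The relay can reduce the total interference by reusing old noise as its mask.
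\end{remark}

Suppose that $\TM$ halts, and let $n_*$ and $\sigma$ be the length and permutation from Lemma~\ref{lem:core}\,i). Each of the two rounds consists of $k$ blocks of $n_*$ letters, so $n=2kn_*$.

In round one, node 2 sends the $dn$ bits of $M_2$. The relay forwards them in $(K,A)$, using mode 0 and fresh uniform pads $P$. In round two, node 2 returns the $dn/2$ bits $B+P$, from which the relay learns $B$. The relay now uses mode 1. In its $j$th block it sets $A$ equal to $\sigma^{-1}$ applied to the $j$th block of $B$ from round one. It places $dn/2$ bits of $M_c$ in $K$.

Taken together, the $j$th blocks of the two rounds form one use of an additive channel from $L$ to $L'$. This channel is memoryless in $j$, and its noise has entropy at most $n_*\theta$ given the patterns, which node 1 knows. So an ordinary channel code in $L$ carries the rest of $M_c$ at any rate below $m+1-\theta/2$.

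The strings $B+P$ and $\sigma^{-1}(B)+JK$ are jointly uniform given the messages and the coins $J$. Hence the view of node 2 is independent of $M_c$, and $R^*\in\sC_2$ with zero leakage.

\subsection{Weak Converse for Any Number of Rounds}

Suppose that $\TM$ does not halt, and consider codes that achieve $(R_c,R_1,R_2)\in\sC_\infty$. We drop the superscript $n$ and omit terms $o(n)$. Put
\[
 M_0=(M_2,\Omega_2),\quad M=(M_c,M_0),\quad Q=(M,E,L,T).
\]
Let $n_t$ be the expected number of letters in mode $t$. A subscript $[t]$ restricts a sequence to these letters. Since node 1 sends nothing, $B'$ and $\bar G=(G_0,G)$ are independent of $(M,X,B,Y_2)$. Define
\begin{align*}
 \xi_1&=H(E|M)-dn_1=I(E;X,B,Y_2|M),\\
 \xi&=\xi_1+H(L,T|E,M)=I(Q;X,B,Y_2|M),
\end{align*}
and put $H_Z=H(Z|G,Q)$, $D_A=dn_1-H(A_{[1]}|Q)$, and $D_B=dn_0-H(B_{[0]}|Q)$.

\textit{Noise at node 1.} The output $L'$ shows each bit of $L$ independently with probability at least $1/2$. Given $L$, it shows each bit of $T$ with probability $1/2$, and it determines $Z$. Therefore
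\begin{equation}
\label{eq:noise}
 H(Y_1|M,\bar G)\geq dn_1+\xi_1+\tfrac12(\xi-\xi_1)+H_Z .
\end{equation}
Fano's inequality gives $n(R_c+R_1)\leq n(2d+m+1)-H(Y_1|M,\bar G)$. With $\delta=[d-R_1]^+$ we obtain
\begin{equation}
\label{eq:rel}
 nR_c\leq n(m+1+\delta)+dn_0-\xi/2-H_Z .
\end{equation}

\textit{Secrecy.} The secrecy condition implies $I(E;Y_2|M_0)\leq\xi_1$ and $I(Q;Y_2|M_0)\leq\xi$. Since $Y_2$ contains $T$ and $E_{[0]}$,
\[
 H(E|M_0)\leq\xi_1+dn_1+H_K,\quad H_K:=H(K_{[1]}|M_0,Y_2).
\]
From $nR_c\leq I(M_c;Y_1|M_0,\bar G)$ and (\ref{eq:noise}) we get
\begin{equation}
\label{eq:sec}
 nR_c\leq n(m+1)+H_K-H_Z .
\end{equation}
Clearly $H_K\leq dn_1$. For a second bound put $O_i=(M_0,Y_2^{i-1},T_i)$ and condition on $T_i=1$. The coin $J_i$ is independent of $(A_i,K_i,O_i)$, and $Q$ determines $K_i$. Hence
\begin{align*}
 I(Q;Y_{2,i}|O_i)
 &\geq H(A_i+J_iK_i|J_i,O_i)-H(A_i|Q,O_i)\\
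 &\geq\tfrac12H(A_i,K_i|O_i)-H(A_i|Q,O_i)\\
 &\geq\tfrac12H(K_i|O_i)-\tfrac12H(A_i|Q,O_i).
\end{align*}
Multiply by $\prob\{T_i=1\}$ and sum over $i$. The left sides add up to at most $\xi$. The terms $H(K_i|O_i)$ add up to at least $H_K$. The pair $(Q,O_i)$ determines all earlier masks of mode 1, so the terms $H(A_i|Q,O_i)$ add up to at most $H(A_{[1]}|Q)$. Thus
\begin{equation}
\label{eq:mask}
 H_K\leq\min\{dn_1,\ dn_1-D_A+2\xi\}.
\end{equation}

\textit{Fresh noise.} Each $B_i$ is uniform given $(M,T^i,B^{i-1})$. The chain rule gives $H(T,B_{[0]}|M)\geq dn_0$, and hence $D_B\leq\xi$.

\textit{Conclusion.} Put $t=d(n_1-n/2)$ and
\[
 s=-\min\{t,\ t-D_A+2\xi,\ -t-\xi/2\}.
\]
Then (\ref{eq:rel})--(\ref{eq:mask}) give $nR_c\leq n(m+1+d/2+\delta)-H_Z-s$. The definition of $s$ implies $|t|\leq s$, $\xi\leq4s$, and $D_A\leq10s$. Therefore
\[
 D_A+D_B+d|n_1-n_0|\leq16s .
\]
Lemma~\ref{lem:cond}, applied to $A_{[1]}$ and $B_{[0]}$, now yields $H_Z+s\geq n(\theta+\gamma)/2$. Consequently
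\[
 R_c\leq R_c^*-\gamma/2+[d-R_1]^+,
\]
so $R^*$ has distance at least $\gamma/4$ from $\sC_\infty$.

Finally, combine $k=\lceil4/\gamma\rceil$ uses of $W$ into one letter, and multiply $C_2$ and $R^*$ by $k$. Every code for the new network is a code for the old one, and the two-round strategy is still available. This proves Theorem~\ref{thm:main}.

\subsection{Outside Eavesdropper}

For Theorem~\ref{thm:out}, let the eavesdropper see $X_2$ without noise. Let it see $X_1$ through the left checks of the sampler and $X$ through the right checks. Put $R_e=d-\theta$.

If $\TM$ halts, the nodes send their messages uncoded, and the relay sends $X=\sigma(X_1)+X_2$ blockwise. Both nodes decode without error. Given $X_2$, the eavesdropper holds the samples of $(X_1,\sigma(X_1))$. So its equivocation rate is at least $d-\theta$.

Suppose that $\TM$ does not halt and that $R_1,R_2\geq d-\delta$. We again omit terms $o(n)$. Fano's inequality and data processing give $H(M_2|X_2)=0$ and
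\[
 n(d-\delta)\leq H(M_1)\leq\min\{I(M_1;X_1),I(M_1;X|X_2)\}.
\]
So $X_1$ and $X$ each have entropy at least $n(d-\delta)$ given $X_2$, and at most $n\delta$ given $(M_1,X_2)$. By Lemma~\ref{lem:cond} with $Q=X_2$, the equivocation is at most
\begin{multline*}
 H(M_1)-H(Z|G,X_2)+H(Z|G,M_1,X_2)\\
 \leq n(d-\theta-\gamma+3\delta).
\end{multline*}
Hence $(R_e,d,d)$ has distance at least $\gamma/4$ from every achievable triple. Combining $\lceil4/\gamma\rceil$ letters into one proves Theorem~\ref{thm:out}.

% =====================================================================
\section{Discussion}

For bidirectional relay networks with private noiseless uplinks, the strategy of \cite{WB} together with a one-time pad is optimal in one round. Once a second round is allowed, no algorithm approximates the secrecy capacity region in general. The reason is that the insider's report lets the relay recycle channel noise as randomization, and the best way to do so can encode the halting problem. Against an outsider who hears both phases, the same difficulty already appears in the choice of a network code for noiseless links.

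Our hard instances have alphabets that grow with the Turing machine. Those of Theorem~\ref{thm:main} also have correlated noise at the two nodes and use only the uplink of node 2. We do not settle Gaussian downlinks, conditionally independent outputs, or feedback from the intended node alone as in \cite{Ardestanizadeh}. Theorem~\ref{thm:out} concerns partial secrecy at full rate and makes no claim about perfect secrecy against the outsider.

% =====================================================================
\end{document}
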